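# The number of scenarios needed for bounded level sets in stochastic linear complementarity problems with an $R_0$ or monotone mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected residual of a stochastic linear complementarity problem (SLCP) has bounded level sets if the mean matrix is an $R_0$ matrix, but a Sample Average Approximation (SAA) need not inherit this property. We determine how many scenarios, chosen in the best possible way from the support of the distribution, are needed to recover it. In dimension $n$, the worst case over all distributions with an $R_0$ mean is $n^2-n\log_2 n+O(n\sqrt{\log n})$. The upper bound comes from a selection algorithm and the lower bound from error-correcting codes. For a nondegenerate mean the worst case is exactly $n(n+1)/2$. For stochastic $R_0$ matrices with a copositive-plus mean it is asymptotic to $n^2/2$, and for those with a $Z$-matrix mean it is exactly $n$. It remains of order $n^2$ when the mean is positive definite. A quadratic Helly-type theorem for the solvability of monotone problems with finitely many scenarios is also proved.

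**Key words.** Stochastic linear complementarity problems, sample average approximation, stochastic $R_0$ matrix, level sets, Helly-type theorems

**AMS subject classifications.** 90C33, 90C15, 52A35

## 1 Introduction

Given a random matrix $M(\omega)\in R^{n,n}$ and a random vector $q(\omega)\in R^n$, the stochastic linear complementarity problem (SLCP) asks for a single vector $x$ which almost surely satisfies

$$x\ge 0,\quad M(\omega)x+q(\omega)\ge 0,\quad x^T(M(\omega)x+q(\omega))=0.$$

Such a vector seldom exists, and Chen, Fukushima [3] proposed minimizing the expected residual

$$f(x)=E(\|\min\{x,M(\omega)x+q(\omega)\}\|^2)$$

over $x\ge0$. In computations $f$ is replaced by a Sample Average Approximation (SAA),

$$\hat f_N(x)=\frac1N\sum_{j=1}^N\|\min\{x,M(\omega^j)x+q(\omega^j)\}\|^2. \tag{1}$$

The level sets of $f$ are governed by the stochastic $R_0$ property of Fang et al. [9]. The standard sufficient condition for this property is that the mean $\bar M=E(M(\omega))$ is an $R_0$ matrix. Monotone problems, in which $\bar M$ is positive semidefinite while the individual matrices $M(\omega)$ need not be, are studied in Chen et al. [4].

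The Barzilai-Borwein method of Krejić et al. [11] works with functions $\hat f_{N_k}$ whose sample size varies and starts as low as $N_0=3$. Its convergence theorems assume bounded iterates. The remark after Theorem 1 of [11] supports this assumption by passing from bounded level sets of $f$ to bounded level sets of each $\hat f_{N_k}$. That step fails in general. For instance, let $M(\omega)$ be uniformly distributed on the $n$ diagonal matrices with one diagonal entry equal to $n$ and the others zero. Then $\bar M=I$, but a sample which misses one of these matrices has an unbounded level set.

This raises the question studied here: *if the mean matrix is well behaved, how small can a sample with bounded level sets be?* Let $N^*(M)$ be the least $N$ for which some $N$ scenarios give a function (1) with bounded level sets. For a class $\mathcal A$ of matrices, let $N^*(n,\mathcal A)$ be the largest value of $N^*(M)$ over integrable stochastic $R_0$ matrices of order $n$ with $\bar M\in\mathcal A$. Our main result is

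$$N^*(n,R_0)=n^2-n\log_2 n+O(n\sqrt{\log n}). \tag{2}$$

The results for the other standard classes are collected in Table 1.

| Class of the mean matrix | Lower bound | Upper bound |
|---|---|---|
| $R_0$ | $n^2-n\log_2n-O(n\sqrt{\log n})$ | $n^2-n\log_2 n+O(n)$ |
| nondegenerate | $n(n+1)/2$ | $n(n+1)/2$ |
| copositive-plus, or strictly copositive | $n^2/2-O(n\log n)$ | $n(n+1)/2$ |
| positive semidefinite | $\lfloor n^2/4\rfloor$ | $n(n+1)/2$ |
| positive definite | $\lfloor n/3\rfloor^2$ | $n(n+1)/2$ |
| $Z$-matrices | $n$ | $n$ |

Table 1: Bounds for $N^*(n,\mathcal A)$

The lower bounds hold for every way of forming a sample, random or adaptive. The upper bounds concern selected scenarios and say nothing about independent sampling. For the positive semidefinite and positive definite classes we determine the order of growth but not the leading constant.

These are Helly-type results, a subject surveyed in Amenta et al. [1]. An inconsistent finite system of convex constraints in $R^n$ has an inconsistent subsystem of size at most $n+1$. With integer variables the corresponding number is exponential, see Doignon [7] and Averkov, Weismantel [2]. Complementarity conditions can express 0-1 constraints, so a polynomial bound has to come from the hypothesis on the mean. Applying Carathéodory's theorem to each row gives the elementary bound $n^2$. Formula (2) says that this bound is asymptotically exact and identifies how much can always be saved. The criteria in [4], [9] are qualitative, and we have not found bounds of the present kind in the published work on SLCP.

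Section 2 contains definitions and three basic lemmas. Section 3 describes an algorithm for selecting scenarios. Formula (2) is proved in Section 4, and the remaining classes are treated in Section 5.

## 2 Preliminaries

We write $e^i$ for the unit vectors, $e$ for the vector of ones and $[A]_i$ for the $i$-th row of $A$, regarded as a linear form. For a matrix $A$ and a set $\mathcal J$ of matrices put

$$S(A)=\{x\ge0:\ Ax\ge0,\ x^TAx=0\},\qquad S(\mathcal J)=\bigcap_{A\in\mathcal J}S(A),$$

with $S(\emptyset)=R^n_+$. The following classes are standard, see Cottle et al. [5]. A matrix $A$ is

- an *$R_0$ matrix* if $S(A)=\{0\}$;
- *nondegenerate* if all its principal minors are nonzero;
- *strictly copositive* if $x^TAx>0$ for all nonzero $x\ge0$;
- *copositive-plus* if $x^TAx\ge0$ for all $x\ge0$, with equality only when $(A+A^T)x=0$;
- a *$Z$-matrix* if its off-diagonal entries are nonpositive.

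Positive semidefinite matrices, which need not be symmetric, are copositive-plus. So are strictly copositive matrices. Nondegenerate matrices and strictly copositive matrices are $R_0$ matrices.

The support of the distribution of $M(\omega)$ is denoted by $\mathcal M$, and its elements are called *scenarios*.

**Definition 1.** [9] *$M(\cdot)$ is a stochastic $R_0$ matrix if $x=0$ is the only vector which belongs to $S(M(\omega))$ almost surely.*

Taking expectations shows that this holds whenever $\bar M$ is an $R_0$ matrix. All upper bounds on $N^*(M)$ are proved under the following assumption.

**A 1.** *$M(\cdot)$ is a stochastic $R_0$ matrix and $E(\|M(\omega)\|)<\infty$.*

We use the standard fact that $\bar M$ lies in the convex hull of $\mathcal M$, and two classical theorems, see Danzer et al. [6].

- *Carathéodory's theorem.* A nonnegative combination of vectors is a combination, with positive coefficients, of linearly independent ones among them.
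- *Helly's theorem.* Suppose that a family of convex sets in an affine space of dimension $d$ has empty intersection, and that the family is finite or the sets are compact. Then some $d+1$ or fewer of the sets have empty intersection.

**Definition 2.** *A certificate is a finite set $\mathcal J\subseteq\mathcal M$ with $S(\mathcal J)=\{0\}$.*

The next lemma is essentially the finite case of the criterion in [9]. It shows that $N^*(M)$ is the smallest size of a certificate, whatever $q$ may be.

**Lemma 1.** *All level sets of $\hat f_N$ on $R^n_+$ are bounded if and only if $\{M(\omega^1),\dots,M(\omega^N)\}$ is a certificate.*

**Proof.** Let $h$ be the function (1) with $q=0$. Then $\sqrt h$ is continuous and positively homogeneous, and its zeros are the common points of the sets $S(M(\omega^j))$. The difference $\sqrt{\hat f_N}-\sqrt h$ is bounded. If $h$ has a nonzero root, then $\hat f_N$ is bounded on the ray through it. Otherwise $\sqrt{h(x)}\ge c\|x\|$ for some $c>0$. □

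The same proof applies to the smoothed functions of [11], since their residuals differ from those in (1) by a bounded amount.

**Lemma 2.** *Suppose that A1 holds and let $U\subseteq R^n$ be a subspace of dimension $d$. There is a set $\mathcal J\subseteq\mathcal M$ with $S(\mathcal J)\cap U=\{0\}$ such that*

*a) $|\mathcal J|\le d$ if $x^T\bar Mx=0$ for all $x\in U$,*

*b) $|\mathcal J|\le 2^d-1$ in any case.*

**Proof.** a) If $U\cap R^n_+=\{0\}$, take $\mathcal J=\emptyset$. Otherwise the compact convex sets

$$\{x\in U:\ x\ge0,\ e^Tx=1,\ Ax\ge0\},\qquad A\in\mathcal M,$$

lie in an affine space of dimension $d-1$. At a common point $x$, the random variable $x^TM(\omega)x$ would be nonnegative with mean zero. It would then vanish almost surely, contrary to A1. So the intersection is empty, and Helly's theorem gives $\mathcal J$.

b) We use induction on $d$, the case $d=0$ being trivial. If every product $x_i[Ax]_i$ with $A\in\mathcal M$ vanishes identically on $U$, then a) applies and $d\le 2^d-1$. Otherwise some such product does not vanish identically, and $S(A)\cap U$ is contained in the union of two hyperplanes of $U$. We take $A$ together with the sets given by induction for these hyperplanes. This makes at most $1+2(2^{d-1}-1)=2^d-1$ scenarios. □

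A *row condition* is a pair $(i,w)$, where $w$ is a linear form. A vector $x\ge0$ *satisfies* it if $w(x)\ge0$ and $x_iw(x)=0$. Thus $S(A)$ consists of the nonnegative vectors which satisfy $(i,[A]_i)$ for all $i$. All our examples are obtained in the following way.

**Lemma 3.** *Let $(i_l,w_l)$, $l=1,\dots,\nu$, be row conditions with weights $\theta_l>0$. Let $M(\omega)$ be, with probability $1/\nu$ for each $l$, the matrix whose row $i_l$ is $\nu\theta_lw_l$ and whose other rows are zero. Then*

$$[\bar M]_i=\sum_{l:\ i_l=i}\theta_lw_l.$$

*If $X\subset R^n_+\setminus\{0\}$ is finite and each row condition is violated by at most one point of $X$, then every certificate has at least $|X|$ elements.*

**Proof.** The formula for the mean is immediate. Each point of $X$ must violate some scenario of a certificate, and no scenario is violated by two of these points. □

## 3 The algorithm

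Let $U$ be a subspace. The restriction of $[\bar M]_i$ to $U$ is a convex combination of the restrictions of the rows $[A]_i$, $A\in\mathcal M$. By Carathéodory's theorem there is a set $\mathcal J_i(U)$ of scenarios whose $i$-th rows are linearly independent on $U$ and give $[\bar M]_i$ on $U$ as a combination with positive coefficients. This set is empty if $[\bar M]_i$ vanishes on $U$. We have $|\mathcal J_i(U)|\le\dim U$, and

$$x\in U\cap S(\mathcal J_i(U))\quad\Longrightarrow\quad x\text{ satisfies }(i,[\bar M]_i). \tag{3}$$

If $\bar M$ is an $R_0$ matrix, then (3) shows that the union of the sets $\mathcal J_i(R^n)$ is a certificate with at most $n^2$ elements.

To save on this bound, consider the common kernel $L_i$ of the $i$-th rows of the scenarios in $\mathcal J_i(R^n)$, and put $d_i=\dim L_i$. Then

$$|\mathcal J_i(R^n)|=n-d_i,\qquad x\in S(\mathcal J_i(R^n)),\ x_i>0\ \Longrightarrow\ x\in L_i. \tag{4}$$

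A large $d_i$ is a direct saving. A small $d_i$ lets us force $x_i=0$ cheaply by Lemma 2, and this saves a scenario in each of the remaining rows. The algorithm balances these two effects.

**ALGORITHM 1.**

**S0** Input: $\mathcal M$ and an $R_0$ mean $\bar M$ of order $n\ge2$. Set $\lambda=\log_2n$ and $r=\lceil2\lambda\rceil$.

**S1** For $i=1,\dots,n$ choose $\mathcal J_i(R^n)$ and determine $L_i$ and $d_i$.

**S2** If fewer than $r$ indices satisfy $d_i\le\lambda-1$, return $\bigcup_i\mathcal J_i(R^n)$.

**S3** Otherwise choose a set $K$ of $r$ such indices. For each $i\in K$ choose, by Lemma 2 b), a set $\mathcal K_i$ of at most $2^{d_i}$ scenarios with $S(\mathcal K_i)\cap L_i=\{0\}$.

**S4** Set $U=\{x:\ x_i=0,\ i\in K\}$ and return

$$\bigcup_{i\in K}\big(\mathcal J_i(R^n)\cup\mathcal K_i\big)\ \cup\ \bigcup_{i\notin K}\mathcal J_i(U).$$

The algorithm assumes access to all scenarios. We analyze the size of its output and not its running time.

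## 4 Worst case analysis

We first bound the size of the output. We then construct distributions for which no selection does essentially better.

**Theorem 1.** *Suppose that $n\ge2$, $E(\|M(\omega)\|)<\infty$ and $\bar M$ is an $R_0$ matrix. Then Algorithm 1 returns a certificate with at most*

$$n^2-n\log_2n+n+\lceil2\log_2n\rceil^2$$

*scenarios.*

**Proof.** If the algorithm stops in S2, its output is a certificate by (3). By (4), its size is at most

$$n^2-\sum_id_i\le n^2-(n-r)(\lambda-1)\le n^2-n\lambda+n+r^2.$$

Suppose that it stops in S4 with output $\mathcal J$, and let $x\in S(\mathcal J)$. If $x_i>0$ for some $i\in K$, then (4) gives $x\in L_i\cap S(\mathcal K_i)=\{0\}$, which is impossible. Hence $x\in U$. Now apply (3) with the subspace $R^n$ for $i\in K$, and with $U$ for $i\notin K$. It gives $x\in S(\bar M)=\{0\}$. Since $2^{d_i}\le n/2$ for $i\in K$,

$$|\mathcal J|\le r\left(n+\frac n2\right)+(n-r)^2=n^2-\frac{rn}2+r^2\le n^2-n\lambda+r^2.\qquad\square$$

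For the lower bound we divide almost all variables into blocks of about $\log_2n$ variables. Each block carries a binary code with one word for every row outside the block. That row spends one scenario on each neighbor of its word, where a *neighbor* of a 0-1 vector is obtained by changing one of its entries.

The codes are a variant of the constant weight codes of Graham, Sloane [10].

**Lemma 4.** *Let $p$ and $\delta$ be positive integers with $2\le p\le2^\delta/(\delta+1)^3$. There are integers $k\ge2$, $a$ and $b$ such that the polyhedron*

$$\Pi=\Big\{c\in R^\delta:\ \sum_jc_j=k,\quad\sum_jjc_j=a,\quad\sum_j2^jc_j\le b\Big\}$$

*contains exactly $p$ vectors from $\{0,1\}^\delta$. Any two of them differ in at least four positions.*

**Proof.** On $\{0,1\}^\delta$ the first two sums take at most $(\delta+1)^3$ pairs of values, so some pair $(k,a)$ is taken at least $p$ times. As $p\ge2$, we have $k\ge2$. The third sum is injective on $\{0,1\}^\delta$, so $b$ can be chosen to retain exactly $p$ vectors. Vectors with the same first sum differ in an even number of positions. If they differ in exactly two, their second sums differ. □

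Let $n$ be large and put

$$d=\lceil\log_2n+4\log_2\log_2n\rceil,\qquad\ell=\lceil\sqrt{d+1}\,\rceil,\qquad m=n-23\ell-5. \tag{5}$$

Since $m\ge d^2$, the set $\{1,\dots,m\}$ can be partitioned into blocks of size $d$ or $d+1$. For $x\in R^m$ and a block $B$, we regard $x_B$ as a vector in $R^{|B|}$.

For $\delta\in\{d,d+1\}$ we have $2^\delta\ge n(\delta+1)^3$. So Lemma 4 applies with $p=m-\delta$. It gives a polyhedron $\Pi_\delta$ and a code $\mathcal C_\delta=\Pi_\delta\cap\{0,1\}^\delta$ with $m-\delta$ words, each containing $k_\delta\ge2$ ones.

Let $X$ be the set of vectors $z\in\{0,1\}^m$ which vanish outside one block $B$ and for which $z_B$ is a neighbor of a word of $\mathcal C_{|B|}$. Such a vector is nonzero, and it determines its block and its word. Therefore

$$|X|=\sum_B|B|(m-|B|)\ge m(m-d-1). \tag{6}$$

The remaining $O(\sqrt{\log n})$ variables are used to recognize $X$. The proof of the next lemma uses the usual big-M formulation of a disjunction.

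**Lemma 5.** *There is a linear map $G:R^m\times R^{5\ell}\times R\to R^{18\ell+4}$ with the following properties for $x\ge0$.*

*a) If $x\in X$, then $G(x,y,1)\ge0$ for some $y\in\{0,1\}^{5\ell}$.*

*b) If $G(x,y,1)\ge0$ for some $y\in\{0,1\}^{5\ell}$, then $e^Tx$ is a positive integer. If in addition $x$ is a 0-1 vector supported in one block, then $x\in X$.*

*c) If $G(x,0,0)\ge0$, then $x=0$.*

**Proof.** For $\delta\in\{d,d+1\}$ let $u^\delta=\sum_{|B|=\delta}x_B$. Since $\ell\le\delta\le\ell^2$, we can cover $\{1,\dots,\delta\}$ by $\ell$ ordered sets of $\ell$ positions each, possibly overlapping. We call these sets the windows of type $\delta$. For such a window $W$, let $\iota_W:R^\ell\to R^\delta$ place a vector in the positions of $W$ and zeros elsewhere.

The vector $y$ consists of one variable $\alpha_W$ for each of the $2\ell$ windows, and three vectors $\beta,\gamma^+,\gamma^-\in R^\ell$. We always impose

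$$\sum_W\alpha_W=1,\qquad e^T(\gamma^++\gamma^-)=1,\qquad0\le\beta+\gamma^+-\gamma^-\le e. \tag{7}$$

To a window $W$ of type $\delta$ we attach the conditions

$$\sum_{j=1}^\ell2^j\big([u^\delta_W]_j-\beta_j\big)=0,\qquad u^\delta+\iota_W(\gamma^+-\gamma^-)\in\Pi_\delta,\qquad\sum_{|B|\ne\delta}e^Tx_B\le0. \tag{8}$$

Counting an equation as two inequalities, (7) consists of $2\ell+4$ affine inequalities and (8) consists of eight. Replace each inequality $F\ge0$ in (8) by $F+C(1-\alpha_W)\ge0$. Here $C$ is so large that the new inequality holds whenever $\alpha_W=0$ and $x,y$ are 0-1 vectors. Finally, multiply all constant terms by a new variable $t$. The resulting $18\ell+4$ linear forms are the components of $G(x,y,t)$.

a) Let $x$ lie in the block $B$, with word $c$. Choose a window $W$ of type $|B|$ containing the position in which $x_B$ and $c$ differ. Set $\alpha_W=1$ and all other $\alpha$ to zero. Let $\beta$ be the restriction of $x_B$ to $W$, and let $\gamma^+$ or $\gamma^-$ record the change. Then (7) holds, and (8) holds for $W$.

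b) Exactly one window $W$ has $\alpha_W=1$, and (8) holds for it. Let $\delta$ be its type. The blocks of the other size vanish, so $e^Tx=e^Tu^\delta=k_\delta\pm1$ is a positive integer.

If $x$ is a 0-1 vector supported in $B$, then $|B|=\delta$ and $u^\delta=x_B$. Uniqueness of binary expansions gives $\beta=u^\delta_W$. By (7), the vector $u^\delta+\iota_W(\gamma^+-\gamma^-)$ is then a neighbor of $x_B$. By (8) it belongs to $\mathcal C_\delta$.

c) For $y=0$ and $t=0$, the last inequality in (8) holds for windows of both types. Hence $x=0$. □

**Theorem 2.** *For all sufficiently large $n$ there is a random matrix of order $n$, with finitely many values, whose mean is an $R_0$ matrix and for which*

$$N^*(M)\ge m(m-d-1)=n^2-n\log_2n-O(n\sqrt{\log n}),$$

*where $m$ and $d$ are given by (5). Consequently (2) holds.*

**Proof.** The $n$ variables are $x\in R^m$, $y\in R^{5\ell}$, $s\in R^{18\ell+4}$ and $t\in R$. We apply Lemma 3, naming the auxiliary rows after their variables.

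*The auxiliary rows.* Row $t$ has no condition. For the components of $y$ and $s$ we take, with weight one, the conditions

$$(y_j,\ t-y_j),\qquad(s_j,\ G_j(x,y,t)-s_j). \tag{9}$$

By Lemma 5 a), each $z\in X$ extends to a vector $\hat z$ with $s=0$ and $t=1$ which satisfies (9).

*The main rows.* For each block $B$, fix a bijection $i\mapsto c^{iB}$ from the $m-|B|$ indices of $\{1,\dots,m\}\setminus B$ onto $\mathcal C_{|B|}$. With $c=c^{iB}$ and $k=k_{|B|}$, define the linear form

$$g_{iB}(u)=\frac1{k-1}\sum_j(2c_j-1)u_j,\qquad u\in R^{|B|}.$$

If $u$ is a 0-1 vector which differs from $c$ in $\rho$ positions, then

$$g_{iB}(u)=\frac{k-\rho}{k-1}. \tag{10}$$

The $|B|$ neighbors of $c$ are affinely independent and lie in the hyperplane $g_{iB}=1$. This hyperplane misses the origin, so they form a basis of $R^{|B|}$.

Let $z\in X$ lie in the block $B$, and let $i(z)\notin B$ be the index for which $z_B$ is a neighbor of $c^{i(z)B}$. Let $\psi_z$ be the linear form in $x_B$ which equals one at $z_B$ and zero at the other neighbors of this word. Put

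$$\varphi_i=t-x_i-\sum_{B\not\ni i}g_{iB}(x_B).$$

For every $z\in X$ we take the row condition

$$\big(i(z),\ \varphi_{i(z)}-\varepsilon_z\psi_z\big), \tag{11}$$

with a number $\varepsilon_z>0$ to be chosen below. If row $i$ receives $\nu_i$ such conditions, each of them has weight $1/\nu_i$.

*Every certificate is large.* Consider the condition (11) belonging to $z$, and write $i=i(z)$. We evaluate it at $\hat v$, where $v\in X$ lies in the block $B'$. There are three cases.

- If $i\in B'$, then $\psi_z(v)=0$ because the block of $z$ does not contain $i$. The form equals $1-v_i$ with $v_i\in\{0,1\}$, so the condition is satisfied.
- If $i\notin B'$ and $i(v)\ne i$, then $v_i=0$. By Lemma 4, $v_{B'}$ differs from $c^{iB'}$ in at least three positions, so $\varphi_i(\hat v)>0$ by (10). The condition is satisfied if $\varepsilon_z$ is small.
- If $i(v)=i$, then $v_i=0$ and $\varphi_i(\hat v)=0$. The form equals $-\varepsilon_z\psi_z(v)$, which is zero unless $v=z$.

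Hence there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)^X$, the condition belonging to $z$ is violated by $\hat z$ and by no other $\hat v$. By Lemma 3 and (6), every certificate has at least $m(m-d-1)$ elements.

*The choice of $\varepsilon$.* For $i\le m$, row $i$ of the mean is $t-x_i-[Hx]_i$, where

$$[Hx]_i=\sum_{B\not\ni i}g_{iB}(x_B)+\frac1{\nu_i}\sum_{z:\ i(z)=i}\varepsilon_z\psi_z(x).$$

For each $i$ and $B\not\ni i$, the forms $\psi_z$ with $i(z)=i$ and $z$ in the block $B$ are a basis of the linear forms in $x_B$. Thus $\varepsilon\mapsto H$ is an affine bijection from $R^X$ onto the space of $m\times m$ matrices with zero diagonal blocks.

Let $T\subseteq\{1,\dots,m\}$ meet at least two blocks. The polynomial $\det(I+H)_{TT}$ is not identically zero, since it equals one at $H=0$. The rational function

$$\sigma_T(H)=e^T\big((I+H)_{TT}\big)^{-1}e$$

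is not constant. Indeed, if $i,j\in T$ lie in different blocks and $H=ae^i(e^j)^T$, then $\sigma_T(H)=|T|-a$. So the matrices $H$ for which the determinant vanishes, or $\sigma_T(H)$ is an integer, form a set of measure zero. We fix $\varepsilon\in(0,\varepsilon_0)^X$ so that neither happens for any such $T$.

*The mean is an $R_0$ matrix.* Let $(x,y,s,t)\in S(\bar M)$. This vector satisfies (9), so $y_j\in\{0,t\}$ and $G(x,y,t)\ge s\ge0$. If $t=0$, then $y=0$. Lemma 5 c) gives $x=0$, and then $s=0$.

Suppose that $t>0$, and scale so that $t=1$. By Lemma 5 b), $e^Tx$ is a positive integer. On the support $T$ of $x$, complementarity gives

$$(I+H)_{TT}\,x_T=e.$$

If $T$ met two blocks, then $e^Tx=\sigma_T(H)$ would not be an integer. So $T$ lies in one block. Then $H_{TT}=0$ and $x$ is a 0-1 vector, and Lemma 5 b) shows that $x=z$ for some $z\in X$. But row $i(z)$ of the mean then has the value $-\varepsilon_z/\nu_{i(z)}<0$, a contradiction. Therefore $S(\bar M)=\{0\}$.

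Finally, (5) gives $m=n-O(\sqrt{\log n})$ and $d=\log_2n+O(\log\log n)$, which yields the stated expansion. Together with Theorem 1 this proves (2). □

## 5 Special classes of mean matrices

The points $\hat z$ in the last proof satisfy all complementarity equations and are excluded only by inequalities. When the mean is nondegenerate the equations alone suffice, and the number of scenarios is asymptotically halved.

**Theorem 3.** *For the class $\mathcal A$ of nondegenerate matrices, $N^*(n,\mathcal A)=n(n+1)/2$ for every $n$.*

**Proof.** The quadratic forms $x_i[Ax]_i$, with $A\in\mathcal M$ and $1\le i\le n$, span a space of dimension at most $n(n+1)/2$. Choose a basis among them, and let $\mathcal J$ consist of one scenario supplying each basis element. If $x\in S(\mathcal J)$, then all these forms vanish at $x$, so $x_i[\bar Mx]_i=0$ for all $i$. If $x$ had nonempty support $T$, this would give $\bar M_{TT}x_T=0$. Hence $x=0$.

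For the lower bound, take the conditions $(i,\ e^Tx-2x_i)$ with weight one, and the conditions $(i,x_j)$ for $i<j$ with weight $\theta>0$. The vector $e^i$ violates only $(i,\ e^Tx-2x_i)$. For $i<j$, the vector $e^i+e^j$ violates only $(i,x_j)$. By Lemma 3, every certificate has at least $n(n+1)/2$ elements.

The principal minors of order two of the mean equal $-\theta$. As $\theta\to0$, those of order $p\ne2$ tend to the corresponding minors of $ee^T-2I$, which equal $(-2)^{p-1}(p-2)\ne0$. So the mean is nondegenerate for small $\theta$. □

The lower bound in the next theorem uses cover-free families of sets, see Erdős et al. [8].

**Theorem 4.** *Suppose that A1 holds and $\bar M$ is copositive-plus. Then $N^*(M)\le n(n+1)/2$. For all sufficiently large $n$ there is a random matrix with a strictly copositive mean and*

$$N^*(M)\ge\binom{n-\lceil13\log_2n\rceil}{2}.$$

**Proof.** Let $V=\{x\ge0:\ x^TAx=0\text{ for all }A\in\mathcal M\}$. Let $U$ be the linear span of $V$, and let $p=\dim U$. The forms $x^TAx$ vanish at $p$ linearly independent points, and these impose $p$ independent linear conditions on quadratic forms. Hence at most $n(n+1)/2-p$ scenarios supply a basis of the span of these forms. Their common solutions lie in $V$.

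Since $\bar M$ is copositive-plus, $\bar M+\bar M^T$ vanishes on $V$ and therefore on $U$. By Lemma 2 a), at most $p$ further scenarios complete a certificate.

For the example put $D=\lceil13\log_2n\rceil$ and $m=n-D$. There are sets $P_1,\dots,P_m\subseteq\{1,\dots,D\}$ such that $P_l\not\subseteq P_i\cup P_j$ whenever $i,j,l$ are distinct. Indeed, if each element is placed in each set independently with probability $1/3$, the probability of failure is at most $m^3(23/27)^D<1$.

Use variables $x\in R^m$ and $y\in R^D$, and write $\sigma=e^Tx$. Take the conditions

$$\Big(i,\ 2x_i-\sigma+2\sum_{k\in P_i}y_k\Big),\qquad(i,\ x_j)\ \ (j\ne i),\qquad\Big(y_k,\ y_k-\frac\sigma2+\sum_{i:\ k\in P_i}x_i\Big),$$

with weights $1$, $2$ and $1/D$, respectively. For $i\le m$, row $i$ of the mean is $\sigma+2\sum_{k\in P_i}y_k$. On the nonnegative orthant, the quadratic form of the mean is therefore at least

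$$\sigma^2+\frac1D\sum_k\Big(y_k^2-\frac{\sigma y_k}2\Big)\ge\frac78\sigma^2+\frac1{2D}\|y\|^2.$$

So the mean is strictly copositive.

For $i<j$ let $x=e^i+e^j$, and let $y$ be the indicator vector of the complement of $P_i\cup P_j$. This point satisfies the third group of conditions. It also satisfies the first group, because $\sum_{k\in P_l}y_k$ is zero for $l\in\{i,j\}$ and at least one otherwise. It violates only $(i,x_j)$ and $(j,x_i)$. Lemma 3 completes the proof. □

Theorem 4 covers monotone problems. If all scenarios were positive semidefinite, the sets $S(A)$ would be convex and $n$ scenarios would suffice by Helly's theorem. Monotonicity of the mean alone is much weaker in this respect.

**Theorem 5.** *a) For $n\ge2$ there is a random matrix with $\bar M=ee^T$ and $N^*(M)\ge\lfloor n^2/4\rfloor$.*

*b) For $n\ge3$ there is a random matrix with positive definite mean $\bar M=\epsilon I+(1-\epsilon)ee^T$, for some $\epsilon\in(0,1)$, and $N^*(M)\ge\lfloor n/3\rfloor^2$.*

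*Both are stochastic $R_0$ matrices.*

**Proof.** Let $v^1,\dots,v^n$ be unit vectors in the plane with Gram matrix $\Gamma$. Let $\epsilon\in[0,1)$ satisfy $\Gamma_{ij}\le1-\epsilon$ for all $i\ne j$. Take the conditions $(i,[\Gamma]_i)$ with weight one. For $i\ne j$ take $(i,x_j)$ with weight $1-\epsilon-\Gamma_{ij}$, whenever this number is positive. The mean is $\epsilon I+(1-\epsilon)ee^T$, which is strictly copositive and hence an $R_0$ matrix.

A vector $z\ge0$ with $\sum_iz_iv^i=0$ satisfies all the conditions $(i,[\Gamma]_i)$. It violates $(i,x_j)$ only if both $i$ and $j$ lie in its support. By Lemma 3, it is enough to find many such nonzero vectors whose supports share at most one index pairwise.

a) Let $\lfloor n/2\rfloor$ of the vectors be equal to a unit vector $v$ and the rest to $-v$, and take $\epsilon=0$. Use the $\lfloor n^2/4\rfloor$ vectors $e^i+e^j$ with $v^i=v$ and $v^j=-v$.

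b) Put $p=\lfloor n/3\rfloor$ and fix three directions at mutual angles of $120^\circ$. Choose distinct vectors $v^i$, with a group of $p$ of them within one degree of each direction. Since the vectors are distinct, we can take $\epsilon>0$. Any three vectors, one from each group, have a vanishing combination with positive coefficients. Label each group by the residues modulo $p$ and use the $p^2$ triples $(a,b,a+b)$. Two of these triples share at most one index. □

For instance, in dimension $n=120$, the largest one tested in [11], there is a problem with a positive definite mean for which every sample of fewer than $1600$ scenarios has an unbounded level set.

The positive off-diagonal entries of the mean are essential in these examples.

**Theorem 6.** *For the class $\mathcal A$ of $Z$-matrices, $N^*(n,\mathcal A)=n$ for every $n$.*

**Proof.** Put $U_0=R^n$. For $i=1,\dots,n$, let $U_i$ be the common kernel in $U_{i-1}$ of the $i$-th rows of the scenarios in $\mathcal J_i(U_{i-1})$. These $n$ steps use at most $n-\dim U_n$ scenarios in all, and $\bar M$ vanishes on $U_n$.

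Let $x\in U_{i-1}\cap S(\mathcal J_i(U_{i-1}))$. If $x_i>0$, then $x\in U_i$ by complementarity. If $x_i=0$, then $[\bar Mx]_i\le0$ because $\bar M$ is a $Z$-matrix. This number is a combination, with positive coefficients, of the nonnegative values of the chosen rows at $x$. So these values vanish, and again $x\in U_i$.

Thus all common solutions of the chosen scenarios lie in $U_n$. By Lemma 2 a), at most $\dim U_n$ further scenarios complete a certificate. The diagonal example in Section 1 shows that $n$ scenarios can be necessary. □

We end with the corresponding question for solvability. It concerns the smallest subsample which reveals that the full SAA problem has no point with zero residual.

**Theorem 7.** *Let an SLCP have finitely many scenarios $(A^j,q^j)$, each of positive probability, and a positive semidefinite mean matrix. If every set of at most $(n+1)(n+2)/2$ scenarios has a common solution, then the SLCP has a solution. For $n\ge2$, this number cannot be replaced by one smaller than $\lfloor n^2/4\rfloor$.*

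**Proof.** Suppose that the SLCP has no solution. Put $Q_j(x)=x^T(A^jx+q^j)$, and let $V$ be the set of common zeros of the $Q_j$ in $R^n_+$. It contains the origin. Let $p-1$ be the dimension of its affine hull.

The $Q_j$ vanish at $p$ affinely independent points, which impose $p$ independent conditions on polynomials of degree at most two. Hence at most $(n+1)(n+2)/2-p$ of the $Q_j$ span all of them. The common solutions of these scenarios lie in $V$.

The expectation of the $Q_j$ is convex and vanishes on $V$, so it is nonpositive on the convex hull of $V$. A point of this hull with $A^jx+q^j\ge0$ for all $j$ would have $Q_j(x)\ge0$ for all $j$. It would then have $Q_j(x)=0$ for all $j$ and solve the SLCP. So there is no such point. By Helly's theorem, the inequalities of at most $p$ scenarios are already inconsistent on the hull. The two sets of scenarios together have no common solution, which proves the first claim.

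For the second claim, split the indices into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $T(i)$ be the part containing $i$. Use the construction of Lemma 3 with affine forms, whose constant terms give $q$. Take, with weight one, the conditions

$$\Big(i,\ \sum_{l\in T(i)}x_l-1\Big),\qquad(i,\ x_j)\ \ (j\notin T(i)).$$

The mean matrix is $ee^T$. The first group forces a positive component in each part, and the second group forbids this. So the SLCP has no solution. On the other hand, each condition is violated by at most one of the $\lfloor n^2/4\rfloor$ vectors $e^i+e^j$ with $j\notin T(i)$. Any smaller number of scenarios therefore has a common solution. □

**Remark.** The examples above are worst cases built from discrete distributions. If $M(\omega)$ has a density on $R^{n,n}$, a single scenario is almost surely nondegenerate and already forms a certificate. The examples also do not contradict the convergence theorems of [11], where boundedness of the iterates is an explicit hypothesis. They show that, in general, this hypothesis cannot be justified through the level sets of small subsamples, even when the mean matrix is positive definite.
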